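\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}

\title{DC decompositions and minimum-rank majorants:\\
a proof from a basis of Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a more elementary proof of Pirani's minimum-rank theorem for smooth
difference of convex (DC) decompositions $f=g-h$. The theorem identifies the
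least dimension that the Hessian ranges of $g$ can span with the least rank of
a positive semidefinite upper bound for the Hessians of $f$. We expand
$\nabla^2g$ in a basis chosen from its own values and replace each coordinate
by its maximum. No orthogonal projection or eigenvalue estimate is needed. The
same proof works when positive semidefiniteness is strengthened to membership
in any convex subcone, such as one imposing sparsity or diagonal dominance.
The known bounds on the number of cutting planes are recovered with their
constants.
\end{abstract}

\section{Introduction}

A cutting-plane method for minimizing a difference of convex (DC) function
$f=g-h$ approximates $g$ from below by tangent planes. The fewer the directions
in which $g$ bends, the better the bound on the number of planes. Since $f$ has
many decompositions, one wants to know how few such directions are possible.

Pirani \cite{Pirani2026} answered this question for $C^2$ decompositions. For a
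compact, full-dimensional set $X\subset\R^n$ with convex hull $\widehat X$, that
paper defines the \emph{effective curvature dimension} $d_X(g)$ by
\[
 V_X(g):=\operatorname{span}\{\nabla^2g(z)u:z\in\widehat X,\ u\in\R^n\},
 \qquad d_X(g):=\dim V_X(g).
\]
Its main theorem \cite[Theorem~3.1]{Pirani2026} states that the least value of
$d_X(g)$ over all decompositions is
\begin{equation}\label{eq:headline}
 d^\star(f;X)=\min\{\rank B:B\succeq0,\ B\succeq\nabla^2f(z)
 \text{ for all }z\in\widehat X\},
\end{equation}
and that a quadratic $g$ achieves it.

The task in proving \eqref{eq:headline} is to bound the varying matrix
$\nabla^2g(z)$ by a constant one whose range stays inside $V_X(g)$. The proof in
\cite{Pirani2026}, the only earlier one we know, takes a multiple of the
orthogonal projector onto $V_X(g)$ and compares it with each Hessian by a
spectral estimate. We take a linear combination of the Hessians themselves. Its
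range is then in $V_X(g)$ by definition, and the comparison reduces to the fact
that a real function is at most its maximum. The original proof is already
short, so the saving lies in the ingredients more than in the length: the
Euclidean and spectral step is removed, and a choice of basis suffices.

Section~\ref{sec:setting} fixes the definitions, and
Section~\ref{sec:minrank} contains the whole proof. Section~\ref{sec:cones}
applies it, unchanged, to structured decompositions for which the projector
construction fails. Section~\ref{sec:cuts} derives the
$O(\epsilon^{-d_X(g)/2})$ cut bound of \cite{Pirani2026} and its consequence for
the method of Pirani and Ulus \cite{PiraniUlus2025}. That section follows
Pirani's packing argument and is included for completeness. The remaining
results of \cite{Pirani2026} are not revisited.

Convexification by quadratics and common upper bounds for symmetric matrices
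have been studied extensively
\cite{AdjimanEtAl1998,FernandezFritzen2020,Zlobec2006}. In particular, the
$\alpha$BB method \cite{AdjimanEtAl1998} begins by bounding a Hessian entry by
entry. The principle we use is a standard one about ordered vector spaces: in
finite dimension, if the positive cone spans the space, every bounded set has
an upper bound (see \cite{AliprantisTourky2007} for background). Expanding a
compact set in a basis drawn from the set is also the idea behind Auerbach
bases and barycentric spanners \cite{AwerbuchKleinberg2008}. Our contribution
is the observation that this principle, applied within the linear span of the
Hessians, proves \eqref{eq:headline} directly. No result from these references
is assumed below.

\section{Smooth DC decompositions and Hessian majorants}\label{sec:setting}

We keep the hypotheses and notation of \cite{Pirani2026}. The compact set
$X\subset\R^n$ may be nonconvex, its hull $\widehat X=\conv X$ has nonempty
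interior, and $f$ is $C^2$ near $\widehat X$. A pair $(g,h)$ is
\emph{admissible}, written $(g,h)\in\Dcal^2(f;X)$, if $g$ and $h$ are $C^2$ with
$f=g-h$ near $\widehat X$ and both are convex on $\widehat X$. As $\widehat X$ is
the closure of its interior, convexity here means that both Hessians are
positive semidefinite on $\widehat X$. Put
\[
 d^\star(f;X):=\min_{(g,h)\in\Dcal^2(f;X)}d_X(g),\qquad
 \Bcal(\varphi;X):=\{B\succeq0:B\succeq\nabla^2\varphi(z)
 \text{ for all }z\in\widehat X\}.
\]

For symmetric $B$, the quadratic $g_B(x)=\frac12x^\top Bx$ has Hessian $B$. The
definitions therefore give
\begin{equation}\label{eq:quadratic}
 B\in\Bcal(f;X)\iff(g_B,\,g_B-f)\in\Dcal^2(f;X),
 \qquad d_X(g_B)=\rank B.
\end{equation}
Since $\nabla^2f$ is bounded on the compact set $\widehat X$, a large multiple
of the identity lies in $\Bcal(f;X)$. Both sides of \eqref{eq:headline} are thus
minima of nonempty sets of nonnegative integers.

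\section{Minimum-rank characterization}\label{sec:minrank}

\begin{theorem}[Pirani's minimum-rank formula]\label{thm:minrank}
We have
\[
 d^\star(f;X)=\min_{B\in\Bcal(f;X)}\rank B,
\]
and some admissible pair with quadratic $g$ has $d_X(g)=d^\star(f;X)$.
\end{theorem}

\begin{proof}
By \eqref{eq:quadratic}, it suffices to find, for each admissible $(g,h)$, a
matrix $B\in\Bcal(f;X)$ with $\rank B\le d_X(g)$.

From the matrices $\nabla^2g(z)$, $z\in\widehat X$, select a basis
$H_1,\ldots,H_r$ of their linear span, and write
$\nabla^2g(z)=\sum_ic_i(z)H_i$. Each coordinate $c_i$ is continuous, so it has
a maximum $b_i$ on $\widehat X$. Since $H_i\succeq0$,
\begin{equation}\label{eq:majorant}
 B:=\sum_ib_iH_i\ \succeq\ \sum_ic_i(z)H_i=\nabla^2g(z)
 \qquad(z\in\widehat X).
\end{equation}
Convexity of $g$ and $h$ gives $\nabla^2g(z)\succeq0$ and
$\nabla^2g(z)\succeq\nabla^2f(z)$, so $B\in\Bcal(f;X)$. Every $H_i$ maps into
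$V_X(g)$, and hence so does $B$.
\end{proof}

The proof includes affine $g$, for which the basis is empty and $B=0$.

\begin{remark}[Comparison with the original proof]\label{rem:compare}
Let $P$ be the orthogonal projector onto $V_X(g)$ and let
$L=\max_{z\in\widehat X}\lambda_{\max}(\nabla^2g(z))$. The proof in
\cite{Pirani2026} rests on the inequality $\nabla^2g(z)\preceq LP$. To verify it,
one notes that $H=\nabla^2g(z)$ satisfies $PH=H$, uses symmetry to deduce
$H=PHP$, and applies the Rayleigh bound:
\[
 u^\top Hu=(Pu)^\top H(Pu)\le L\|Pu\|^2=L\,u^\top Pu.
\]
None of these steps occurs in \eqref{eq:majorant}. The only property of
positive semidefinite matrices used there is that they form a convex cone.
\end{remark}

\section{Structured decompositions}\label{sec:cones}

Let $\Kcal$ be a convex cone of positive semidefinite matrices with
$0\in\Kcal$. Call an admissible pair \emph{$\Kcal$-admissible} if both of its
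Hessians lie in $\Kcal$ throughout $\widehat X$. The cone may prescribe a
sparsity pattern, for example, or require diagonal dominance. Related
restrictions on polynomial decompositions appear in \cite{AhmadiHall2018}.

\begin{corollary}[Minimum rank over a cone]\label{cor:cone}
If $\Kcal$-admissible pairs exist, the least value of $d_X(g)$ among them is
\[
 \min\{\rank B:B\in\Kcal,\ B-\nabla^2f(z)\in\Kcal
 \text{ for all }z\in\widehat X\},
\]
and it is achieved with quadratic $g$.
\end{corollary}

\begin{proof}
In \eqref{eq:quadratic} and the proof of Theorem~\ref{thm:minrank}, use
$\Kcal$-admissible pairs and read $A\succeq C$ as $A-C\in\Kcal$. This relation is
transitive and is preserved by sums and nonnegative multiples, which is all
that the proof uses.
\end{proof}

\begin{example}[A tridiagonal majorant]
Let $\Kcal$ consist of the tridiagonal positive semidefinite $3\times3$ matrices.
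On $X=[-1,1]^3$, take $f=g=(x_1-x_2)^4+(x_2-x_3)^4$ and $h=0$. The Hessians at
$e_1$ and $e_3$ are
\[
 H_1=12(e_1-e_2)(e_1-e_2)^\top,\qquad H_2=12(e_2-e_3)(e_2-e_3)^\top,
\]
and $\nabla^2g(z)=(z_1-z_2)^2H_1+(z_2-z_3)^2H_2$. Formula \eqref{eq:majorant}
gives $B=4H_1+4H_2\in\Kcal$. The projector onto $V_X(g)$ is
$I-\frac13\mathbf1\mathbf1^\top$, and no positive multiple of it lies in $\Kcal$.
\end{example}

\section{Cutting-plane refinement and global DC optimization}\label{sec:cuts}

We finish by recovering \cite[Theorem~7.2 and Corollary~7.4]{Pirani2026}.
Suppose $g$ is $C^2$ near $\widehat X$ and convex on $\widehat X$, and let
$\epsilon>0$. Given $x_0,\ldots,x_q\in X$, write
$\ell_i(x)=g(x_i)+\langle\nabla g(x_i),x-x_i\rangle$. The cuts at
$x_1,\ldots,x_q$ are \emph{accepted} if there are models
$m_0,\ldots,m_{q-1}:X\to\R$ with
\begin{equation}\label{eq:accepted}
 m_{j-1}\ge\ell_i\text{ on }X,\qquad g(x_j)-m_{j-1}(x_j)>\epsilon
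 \qquad(0\le i<j\le q).
\end{equation}
Let $\Pcal(S,\rho)$ denote the largest number of points of a compact set $S$ whose
pairwise distances exceed $\rho$.

\begin{theorem}[Pirani's refinement bound]\label{thm:cuts}
Assume \eqref{eq:accepted}. For every $B\in\Bcal(g;X)$,
\begin{equation}\label{eq:count}
 q+1\le\Pcal(B^{1/2}X,\sqrt{2\epsilon})
 \le\Bigl(1+\diam(B^{1/2}X)\sqrt{2/\epsilon}\Bigr)^{\rank B}.
\end{equation}
Hence $q=O(\epsilon^{-d_X(g)/2})$ as $\epsilon\to0$, and $q=0$ if $d_X(g)=0$. If
$d_X(g)>0$, then with $P$ and $L$ as in Remark~\ref{rem:compare},
\begin{equation}\label{eq:isotropic}
 q+1\le\Pcal\bigl(PX,\sqrt{2\epsilon/L}\bigr)
 \le\Bigl(1+\diam(PX)\sqrt{2L/\epsilon}\Bigr)^{d_X(g)}.
\end{equation}
\end{theorem}

\begin{proof}
The function $g_B-g$ is convex on $\widehat X$, so it lies above its tangent
plane at $x_i$. Rearranged, this is the descent lemma
$g(x)-\ell_i(x)\le g_B(x-x_i)$ (compare \cite{BauschkeBolteTeboulle2017}). For
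$i<j$ we obtain
\[
 \epsilon<g(x_j)-m_{j-1}(x_j)\le g(x_j)-\ell_i(x_j)
 \le\tfrac12\|B^{1/2}x_j-B^{1/2}x_i\|^2,
\]
which proves the first inequality in \eqref{eq:count}. The second is trivial
for $B=0$. Otherwise, put $\delta=\sqrt{2\epsilon}$ and take points of $B^{1/2}X$
with pairwise distances above $\delta$. The balls of radius $\delta/2$ around
them in $\range B$ are disjoint and fit in a ball of radius
$\diam(B^{1/2}X)+\delta/2$. Comparing volumes in $\range B$ gives the second
inequality.

The matrix in \eqref{eq:majorant} belongs to $\Bcal(g;X)$, has rank at most
$d_X(g)$, and does not depend on $\epsilon$. This yields the rate and the case
$d_X(g)=0$. If $d_X(g)>0$, then $L>0$, and $LP\in\Bcal(g;X)$ by
Remark~\ref{rem:compare}. Taking $B=LP$, with $B^{1/2}=\sqrt L\,P$, turns
\eqref{eq:count} into \eqref{eq:isotropic}.
\end{proof}

The projector estimate enters only in \eqref{eq:isotropic}, whose statement
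involves $P$ and $L$.

Now let $h$ be continuous on $X$. In its smooth form, the adaptive method of
\cite[Algorithm~3]{PiraniUlus2025} starts from any $x_0\in X$. At step $k\ge1$ it
sets $m_{k-1}=\max_{i<k}\ell_i$, finds a global minimizer $x_k$ of $m_{k-1}-h$ on
$X$, and stops if $g(x_k)-m_{k-1}(x_k)\le\epsilon$.

\begin{corollary}[Number of global subproblems]
The method stops at a step $K$ that obeys every bound given for $q+1$ in
Theorem~\ref{thm:cuts}, and $g(x_K)-h(x_K)\le\min_X(g-h)+\epsilon$.
\end{corollary}

\begin{proof}
If step $k$ is reached, \eqref{eq:accepted} holds with $q=k-1$. This bounds $k$
and forces the method to stop. Since $m_{K-1}\le g$ on $X$,
\[
 g(x_K)-h(x_K)\le m_{K-1}(x_K)-h(x_K)+\epsilon
 =\min_X(m_{K-1}-h)+\epsilon\le\min_X(g-h)+\epsilon.\qedhere
\]
\end{proof}

\section*{Declarations}

\subsection*{Data availability}
No data were used.

\subsection*{AI acknowledgment}
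This note was written by an AI system.

\end{document}
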